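# Relaxation Limits of the Proximal Gradient Algorithm with Unmatched Preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work studies the proximal gradient algorithm for least-squares problems with a convex penalty, when the gradient step and the proximity step are preconditioned differently. Suppose that a fixed point exists and that the preconditioned Hessian is $\eta$-cocoercive, and let $a=\gamma/\eta$, where $\gamma$ is the step size. Existing analyses guarantee convergence for a constant relaxation parameter below $2-a/2$. We determine the actual limit on this parameter, in the worst case over all such problems and all dimensions, in two regimes. It equals $2/a$ if and only if $a\geqslant4/3$, and its distance to $2$ has exact order $ae^{-\pi/a}$ as $a\to0$. The proofs rely on explicit multipliers and explicit periodic orbits. We also identify the set of possible differences between a fixed point and a minimizer as the penalty varies.

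**Index Terms**

Convergence analysis, cyclic monotonicity, over-relaxation, preconditioning, proximal methods.

## I. Introduction

A good preconditioner for the gradient step of the proximal gradient algorithm (PGA) often makes the proximity step expensive. Savanier, Chouzenoux, Pesquet, and Riddell [1] therefore proposed to use a different matrix in each step. Their main result [1, Proposition III.4], based on [2], gives convergence conditions and an error bound when the resulting nonsymmetric forward operator is $\eta$-cocoercive. With $a=\gamma/\eta$ and a constant relaxation parameter $\theta$, the conditions are $a<2$ and $\theta<2-a/2$, as in the theory of averaged operators [3].

The restriction $a<2$ can be weakened to $a<4$ [4], [5], and mismatched methods have since been analyzed under Lipschitz or comonotonicity assumptions [6], [7]. To our knowledge, however, $\theta<2-a/2$ remains the best available range in the setting of [1]. For matched preconditioners, every $\theta<2$ is admissible when $a\leqslant1$ [8], but that result requires a self-adjoint forward operator.

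The analyses leading to $2-a/2$ treat the subdifferential of the penalty as an arbitrary monotone operator. We use its cyclic monotonicity. Let $\Theta(a)$ be the worst-case limit on a constant relaxation parameter, over all dimensions and all $\eta$-cocoercive problems having a fixed point. Our contributions are (*i*) convergence conditions which enlarge the known range for every $a\neq2$, (*ii*) counterexamples which, together with these conditions, give

$$\Theta(a)=\frac2a\iff a\geqslant\frac43,\qquad\qquad 2-\Theta(a)\asymp a\,e^{-\pi/a}\quad(a\to0),$$

and (*iii*) an exact form of the error bound. Here $\asymp$ means equality up to absolute constant factors. A mismatch thus rules out the full range $\theta<2$ of the matched case, but only by an exponentially small amount.

Section II presents the setting. Section III contains the results, and Section IV compares the parameter ranges. Appendix A credits the tools borrowed from control theory, and Appendices B and C contain the two longer proofs.

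## II. Unmatched proximal gradient algorithm

*a) Notation:* Let $Q\in\mathbb R^{N\times N}$ be symmetric positive definite. We equip $\mathbb R^N$ with $\langle x\mid x'\rangle=x^\top Qx'$. Norms, adjoints, gradients, subdifferentials, and proximity operators all refer to this scalar product. The class of proper lower semicontinuous convex functions is $\Gamma_0(\mathbb R^N)$. For a sequence $x=(x_n)_{n\in\mathbb N}$, we set $\|x\|_2^2=\sum_n\|x_n\|^2$. Given a frequency $\omega$, we write $z=e^{i\omega}$.

*b) Model:* The problem is to

$$\underset{x\in\mathbb R^N}{\text{minimize}}\ \ \frac12(y-Hx)^\top W(y-Hx)+\frac\kappa2x^\top x+g(x),\tag{1}$$

where $W$ is symmetric positive definite, $\kappa\geqslant0$, and $g\in\Gamma_0(\mathbb R^N)$. Set $M=H^\top WH+\kappa\,\mathrm{Id}$ and $b=H^\top Wy$.

*c) Algorithm:* Given $P\in\mathbb R^{N\times N}$ and $\gamma>0$, the iteration of [1] is

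$$x_{n+1}=(1-\theta_n)x_n+\theta_nTx_n,\qquad Tx=\operatorname{prox}_{\gamma g}\big(x-\gamma P(Mx-b)\big).\tag{2}$$

Let $L=PM$ and $\lambda_{\min}=\min_{\|x\|=1}\langle x\mid Lx\rangle$. The fixed point set of $T$ is $\mathcal F=\{x\mid Pb-Lx\in\partial g(x)\}$.

**Assumption II.1** The set $\mathcal F$ is nonempty, $g_0=g-\frac\nu2\|\cdot\|^2$ is convex for some $\nu\geqslant0$, and $L_\nu=L+\nu\,\mathrm{Id}$ is $\eta$-cocoercive for some $\eta>0$:

$$(\forall x\in\mathbb R^N)\qquad\langle x\mid L_\nu x\rangle\geqslant\eta\|L_\nu x\|^2.$$

We define the normalized step size

$$a=\frac{\gamma}{(1+\gamma\nu)\eta}.\tag{3}$$

The hypotheses for convergence in [1] correspond to the choice $\nu=0$, for which $a=\gamma/\eta$.

## III. Relaxation with unmatched metrics

Assumption II.1 is in force in Sections III-A to III-C.

### A. Reduction to a summability property

Fix $\widetilde x\in\mathcal F$. Set $\gamma_\nu=\gamma/(1+\gamma\nu)$, $A=\gamma_\nu L_\nu$, and

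$$G(x)=\gamma_\nu\big(g_0(\widetilde x+x)-g_0(\widetilde x)-\langle Pb-L_\nu\widetilde x\mid x\rangle\big).$$

Since $Pb-L_\nu\widetilde x\in\partial g_0(\widetilde x)$, we have

$$G\geqslant G(0)=0,\qquad\|Ax\|^2\leqslant a\langle x\mid Ax\rangle.\tag{4}$$

The identity $\operatorname{prox}_{\gamma g}=\operatorname{prox}_{\gamma_\nu g_0}(\cdot/(1+\gamma\nu))$ gives $T(\widetilde x+x)=\widetilde x+\operatorname{prox}_G(x-Ax)$. After moving the origin to $\widetilde x$, Iteration (2) becomes

$$s_n=x_n-Ax_n,\qquad p_n=\operatorname{prox}_Gs_n,\qquad x_{n+1}=(1-\theta_n)x_n+\theta_np_n.\tag{5}$$

Put $u_n=s_n-p_n\in\partial G(p_n)$ and $r_n=p_n-x_n$. Then

$$s_{n+1}=s_n-\theta_n(Ap_n+u_n),\tag{6}$$

$$r_{n+1}=(1-\theta_n)r_n+p_{n+1}-p_n.\tag{7}$$

Finally, let $\Delta=\big(\|p_0\|^2+\sum_n\|p_{n+1}-p_n\|^2\big)^{1/2}$.

**Proposition III.1**

*(i) If $\theta_n\in[0,2]$, $\sum_n\theta_n=+\infty$, and $\sum_n\theta_n\|r_n\|^2<+\infty$, then Iteration (2) converges to a point in $\mathcal F$.*

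*(ii) If $\theta_n\equiv\theta\in\,]0,2[$, then $\|r\|_2+\sup_n\|p_n\|\leqslant C(\|x_0\|+\Delta)$ in (5), where $C$ depends only on $\theta$ and $a$.*

*Proof.* We have $\langle u_n\mid p_n\rangle\geqslant0$, that is,

$$\langle r_n+Ax_n\mid x_n+r_n\rangle\leqslant0.\tag{8}$$

By (4) and Young's inequality, $\langle r_n\mid x_n\rangle\leqslant(a/4-1)\|r_n\|^2$. Hence

$$\|x_{n+1}\|^2\leqslant\|x_n\|^2+\theta_n\Big(\theta_n-2+\frac a2\Big)\|r_n\|^2\leqslant\|x_n\|^2+\frac a2\theta_n\|r_n\|^2.\tag{9}$$

(i) The residuals $r_n$ do not depend on $\widetilde x$. By (9), the distance from the iterates to each point of $\mathcal F$ converges. Since $\liminf\|r_n\|=0$ and $T$ is continuous, some cluster point belongs to $\mathcal F$. It is then the limit.

(ii) By (7), $(1-|1-\theta|)\|r\|_2\leqslant\|x_0\|+\Delta$. Now use (9) and $p_n=x_n+r_n$. □

The known range is the one in which the first inequality in (9) is a descent inequality. We will bound $\Delta$ outside this range.

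### B. Phase conditions

Let $\theta_n\equiv\theta\in\,]0,2[$ and suppose that $\theta a<2$. Define

$$c=\frac{\theta a}{2},\quad\ell=\frac{\pi\sqrt{1-c}}{c},\quad\sigma=\frac{1-\sqrt{1-c}}{1+\sqrt{1-c}},\quad\beta=\theta-1,\quad d=\frac{2-\theta}{\theta}.\tag{10}$$

With $B=\mathrm{Id}-\theta A$, (6) reads

$$p_{n+1}-Bp_n+u_{n+1}+\beta u_n=0.\tag{11}$$

By (4), $\|B-(1-c)\mathrm{Id}\|\leqslant c$. Thus, for every complex unit vector $v$, $v^*Bv$ belongs to the disc

$$D_c=\{\lambda\in\mathbb C\mid|\lambda-1+c|\leqslant c\}.$$

We record three elementary facts. First, for $|\rho|<1$ and $\omega\in\,]0,\pi[$,

$$\arg(1+\rho z)=\frac\omega2-\arctan\Big(\frac{1-\rho}{1+\rho}\tan\frac\omega2\Big).\tag{12}$$

When $\rho=\beta$, the ratio $(1-\rho)/(1+\rho)$ equals $d$.

Second, let $\alpha_c(\omega)=2\arctan(\sigma\tan(\omega/4))$ and $\varphi=\alpha_c(\pi)=\arctan(\pi/(2\ell))$. The angle $\varphi$ increases from $0$ to $\pi/2$ as $c$ runs over $]0,1[$. On $[0,\pi]$,

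$$\varphi\tan(\omega/4)\leqslant\alpha_c(\omega)\leqslant\varphi\,\omega/\pi.\tag{13}$$

The lower bound follows from the concavity of $\arctan$. The upper bound holds because $\alpha_c'(\omega)=\frac\sigma2\big(\cos^2\frac\omega4+\sigma^2\sin^2\frac\omega4\big)^{-1}$ is increasing.

Third, for $\omega\in\,]0,\pi[$ and $t\in[0,\omega/2]$,

$$\begin{aligned}\Gamma_c(\omega,t)&:=\min_{\lambda\in D_c}\operatorname{Re}\big[e^{i(\omega/2-t)}(1-\lambda\bar z)\big]\\&=2(1-c)\sin^2\Big(\frac\omega4+\frac t2\Big)-2\sin^2\Big(\frac\omega4-\frac t2\Big).\end{aligned}\tag{14}$$

Expanding the sines shows that $\Gamma_c(\omega,t)$ has the sign of $\tan(t/2)-\sigma\tan(\omega/4)$, hence that of $t-\alpha_c(\omega)$.

**Definition III.2** A *multiplier* [9], [10] is a function

$$m(\omega)=h_0+\sum_{k\in\mathbb Z\setminus\{0\}}h_k(1-z^k),$$

where $h_0>0$, $h_k\geqslant0$, and $\sum_kh_k<+\infty$.

**Proposition III.3** *Suppose that there exist a multiplier $m$ and $\varphi'\in\,]\varphi,\pi/2[$ such that $q=m/(1+\beta\bar z)$ satisfies*

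$$(\forall\omega\in\,]0,\pi[)\qquad\frac{\varphi'\omega}{\pi}\leqslant t(\omega):=\frac\omega2-\arg q(\omega)\leqslant\frac\omega2.\tag{15}$$

*Then $\Delta\leqslant C\|x_0\|$ in (5), where $C$ does not depend on $x_0$.*

The proof is in Appendix B.

### C. Convergence results

The following is our main convergence result.

**Proposition III.4** *Under Assumption II.1, every sequence generated by Iteration (2) converges to a point in $\mathcal F$ in each of the following cases.*

*(i) $\theta_n\equiv\theta\in\,]0,2[$, $\theta a<2$, and, with $\ell$ as in (10),*

$$\theta\leqslant\frac32\qquad\text{or}\qquad\frac{\theta}{2-\theta}<\ell\,e^{\ell-1}.\tag{16}$$

*(ii) $a\geqslant2$, $\theta_n\geqslant0$, $\sup_n\theta_n<2/a$, and $\sum_n\theta_n=+\infty$.*

*In case (i), the convergence is R-linear if $\nu+\lambda_{\min}>0$.*

*Proof.* (i) By Propositions III.1 and III.3, it suffices to find a multiplier satisfying (15).

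If $\theta\leqslant1$, take $m=\theta+(1-\theta)(1-\bar z)=1+\beta\bar z$. Then $q=1$ and $t(\omega)=\omega/2$.

If $1<\theta\leqslant3/2$, let $\rho\in\,]0,\beta[$ and take

$$m=(1-2\rho)(1+\rho)+\rho(1-z)+\rho^2(1-\bar z^2)=(1+\rho\bar z)(1-2\rho\cos\omega).$$

This is a multiplier since $\rho<1/2$, and

$$\arg q=\arg(1+\beta z)-\arg(1+\rho z)=\int_\rho^\beta\frac{\sin\omega}{|1+sz|^2}\,ds\in[0,4(\beta-\rho)\omega].$$

Thus (15) holds with $\varphi'=\pi/2-4\pi(\beta-\rho)$, which exceeds $\varphi$ for $\rho$ close to $\beta$.

If $\theta>3/2$, (16) provides $\ell_0\in\,]1,\ell[$ such that $\ell_0e^{\ell_0-1}=1/d$. Define $\rho\in\,]0,1[$ by $(1-\rho)/(1+\rho)=e^{1-\ell_0}=d\ell_0$, and take

$$\begin{aligned}m&=1+\sum_{k\geqslant1\text{ odd}}\frac{\rho^k}{k}(1-z^k)+\sum_{k\geqslant2\text{ even}}\frac{\rho^k}{k}(1-\bar z^k)\\&=1+\log\frac{|1-\rho z|}{1-\rho}-i\psi,\qquad\psi=\arg(1+\rho z).\end{aligned}\tag{17}$$

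We have $1\leqslant\operatorname{Re}m\leqslant\ell_0$. By (12), $\psi\in[0,\omega/2]$ and

$$\frac\omega2-\psi=\arctan\Big(d\ell_0\tan\frac\omega2\Big),\qquad t(\omega)=\arctan\Big(d\tan\frac\omega2\Big)+\arctan\frac{\psi}{\operatorname{Re}m}.$$

Hence $t(\omega)\leqslant(\omega/2-\psi)+\psi=\omega/2$. Since $\arctan$ is concave and $1$-Lipschitzian on $[0,+\infty[$,

$$t(\omega)\geqslant\frac{\omega/2-\psi}{\ell_0}+\arctan\frac{\psi}{\ell_0}\geqslant\arctan\frac{\omega}{2\ell_0}\geqslant\frac\omega\pi\arctan\frac{\pi}{2\ell_0}.$$

So (15) holds with $\varphi'=\arctan(\pi/(2\ell_0))>\varphi$.

Assume now that $\nu+\lambda_{\min}>0$. By (8), $\langle x_n\mid Ax_n\rangle\leqslant(1+a)\|x_n\|\|r_n\|$, so $\|x_n\|\leqslant C\|r_n\|$. Propositions III.1(ii) and III.3, applied from index $n$, give

$$R_n:=\sum_{k\geqslant n}\|r_k\|^2\leqslant C'\|r_n\|^2=C'(R_n-R_{n+1}).$$

Thus $R_n$, and hence $\|x_n\|$, is bounded by a geometric sequence tending to zero.

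(ii) Let $\Psi(s)=\frac a4\|s\|^2-(\frac a2-1)\min_p\big(G(p)+\frac12\|s-p\|^2\big)$. Taking $p=0$ shows that $\Psi\geqslant0$. Its gradient $\mathrm{Id}+(\frac a2-1)\operatorname{prox}_G$ is $\frac a2$-Lipschitzian. With $v_n=Ap_n+u_n$, (4) and $\langle p_n\mid u_n\rangle\geqslant0$ yield

$$\langle\nabla\Psi(s_n)\mid v_n\rangle=\Big\langle u_n+\frac a2p_n\,\Big|\,v_n\Big\rangle\geqslant\|v_n\|^2-\langle Ap_n\mid v_n\rangle+\frac12\|Ap_n\|^2\geqslant\frac12\|v_n\|^2.$$

By (6) and the descent lemma,

$$\Psi(s_{n+1})\leqslant\Psi(s_n)-\frac{\theta_n}{2}\Big(1-\frac{a\theta_n}{2}\Big)\|v_n\|^2,$$

so $\sum_n\theta_n\|v_n\|^2<+\infty$. Since $\theta_n<1$ and $\|p_{n+1}-p_n\|\leqslant\theta_n\|v_n\|$, (7) gives

$$\|r_{n+1}\|^2\leqslant(1-\theta_n)\|r_n\|^2+\theta_n\|v_n\|^2.$$

Therefore $\sum_n\theta_n\|r_n\|^2<+\infty$, and Proposition III.1(i) applies. □

Case (i) contains the known range $\theta<2-a/2$, which amounts to $c<\theta(2-\theta)$. This is clear for $\theta\leqslant3/2$. If $\theta\geqslant3/2$ and $c\leqslant\theta(2-\theta)$, then $c\leqslant3/4$, so $\ell\geqslant\pi/(2c)>2$ and

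$$\ell e^{\ell-1}>\frac{\pi e}{2c}>\frac4c>\frac{\theta}{2-\theta}.$$

As these inequalities are strict, the range is strictly enlarged for every $a\neq2$.

### D. Sharpness

**Proposition III.5** *Let $\theta\in\,]3/2,2[$ and $a\in\,]0,2/\theta[$. With the notation (10), suppose that*

$$2\arctan(\sigma/\sqrt3)>\frac\pi6+\arctan(\sqrt3\,d)\tag{18}$$

*or*

$$\frac{\theta}{2-\theta}\geqslant576\,(\ell+1)\,e^{\ell+1}.\tag{19}$$

*Then, in some dimension $N$, there is a problem satisfying Assumption II.1 with this value of $a$ for which Iteration (2), with $\theta_n\equiv\theta$, has a nonconstant periodic orbit. One can take $Q=\mathrm{Id}$, $\nu=0$, $P$ and $M$ symmetric positive definite, and $g$ the indicator function of a polytope.*

The proof is in Appendix C.

Define $\Theta(a)$ as the supremum of the numbers $\bar\theta$ with the following property: for every constant $\theta\in\,]0,\bar\theta[$, Iteration (2) converges from every initial point, for every problem of any dimension satisfying Assumption II.1 with normalized step size $a$.

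**Corollary III.6** *We have $\Theta(a)=2/a$ if and only if $a\geqslant4/3$. There are absolute constants $C_1,C_2>0$ such that, for all sufficiently small $a$,*

$$C_1\,a\,e^{-\pi/a}\leqslant2-\Theta(a)\leqslant C_2\,a\,e^{-\pi/a}.\tag{20}$$

*Proof.* For $g=0$, $b=0$, and $L=\mathrm{Id}/\eta$, we have $x_{n+1}=(1-\theta a)x_n$. Hence $\Theta(a)\leqslant2/a$, and Proposition III.4(i) gives equality for $a\geqslant4/3$.

If $1<a<4/3$, let $\theta\uparrow2/a$. Then $\sigma\to1$ and $d\to a-1<1/3$, so (18) eventually holds. If $a\leqslant1$, let $\theta\uparrow2$. Then $\ell$ stays bounded, so (19) eventually holds. In both cases $\Theta(a)<2/a$.

Finally, let $a\leqslant1/2$. Values $\theta<2-a/2$ are admissible. For $\theta\in[2-a/2,2[$, we have $0\leqslant1/c-1/a\leqslant1/2$ and $1/c-1\leqslant\ell/\pi\leqslant1/c$, whence $|\ell-\pi/a|\leqslant\pi$. Both $\ell e^{\ell-1}$ and $576(\ell+1)e^{\ell+1}$ are therefore within absolute constant factors of $e^{\pi/a}/a$. Conditions (16) and (19) now give (20). □

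### E. Location of the fixed points

The error bound can also be made exact, by an elementary argument.

**Proposition III.7** *Fix $M$, $b$, $P$, $Q$, $\nu\geqslant0$, and $\widehat x\in\mathbb R^N$, and set $\varepsilon=(Q^{-1}-P)(M\widehat x-b)$. Let $g$ range over the functions in $\Gamma_0(\mathbb R^N)$ such that $g-\frac\nu2\|\cdot\|^2$ is convex and $\widehat x$ solves (1). The set of all resulting differences $\widetilde x-\widehat x$, with $\widetilde x\in\mathcal F$, is*

$$\mathcal E=\{w\mid\langle w\mid L_\nu w\rangle\leqslant\langle w\mid\varepsilon\rangle\}.$$

*If $\nu+\lambda_{\min}>0$ and $U=(L_\nu+L_\nu^*)/2$, then*

$$\|\widetilde x-\widehat x\|\leqslant\frac12\|U^{-1}\varepsilon\|+\frac12\sqrt{\frac{\langle\varepsilon\mid U^{-1}\varepsilon\rangle}{\nu+\lambda_{\min}}}\leqslant\frac{\|\varepsilon\|}{\nu+\lambda_{\min}}.\tag{21}$$

*Proof.* Set $v_0=Q^{-1}(b-M\widehat x)-\nu\widehat x$ and $v_1=v_0+\varepsilon-L_\nu w$. The point $\widehat x$ solves (1) if and only if $v_0\in\partial g_0(\widehat x)$. Likewise, $\widehat x+w\in\mathcal F$ if and only if $v_1\in\partial g_0(\widehat x+w)$. By monotonicity, these inclusions imply $w\in\mathcal E$. Conversely, if $w\in\mathcal E$, both hold for

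$$g_0(x)=\max\{\langle v_0\mid x-\widehat x\rangle,\langle v_1\mid x-\widehat x\rangle\}.$$

When $U$ is positive definite, $w\in\mathcal E$ means that $\|U^{1/2}(w-U^{-1}\varepsilon/2)\|^2\leqslant\langle\varepsilon\mid U^{-1}\varepsilon\rangle/4$. This gives (21), since the least eigenvalue of $U$ is $\nu+\lambda_{\min}$. □

The bound in [1, Eq. (24)] is the infimum of $\gamma\|\varepsilon\|/(1+\gamma\nu-\|\mathrm{Id}-\gamma L\|)$ over the step sizes allowed there. Since $\|\mathrm{Id}-\gamma L\|\geqslant1-\gamma\lambda_{\min}$, it is never smaller than the last term in (21). That last term is analogous to the bound in [6, Proposition 3.6].

## IV. Numerical comparison

Table I evaluates the sufficient conditions. For $\theta>3/2$, (16) is equivalent to

$$a<\frac{4}{\theta\big(1+\sqrt{1+4\ell_0^2/\pi^2}\big)},\qquad\text{where}\quad\ell_0e^{\ell_0-1}=\frac{\theta}{2-\theta}.$$

| $\theta$ | 0.1 | 0.5 | 1 | 1.5 | 1.9 | 1.99 | 1.999 |
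|---|---|---|---|---|---|---|---|
| [1] | 2 | 2 | 2 | 1 | 0.2 | 0.02 | 0.002 |
| [4], [5] | 3.8 | 3 | 2 | 1 | 0.2 | 0.02 | 0.002 |
| Proposition III.4 | 20 | 4 | 2 | 4/3 | 0.68 | 0.48 | 0.37 |

TABLE I: Convergence is guaranteed when $a$ is below the listed value. In the last row, the first four values are optimal and the other three are rounded down.

These figures concern admissibility only. We make no claim that the largest admissible parameters give the fastest reconstruction.

## V. Conclusion

Under the cocoercivity assumption of [1], we have found the worst-case limit on a constant relaxation parameter exactly for $a\geqslant4/3$, and its distance to $2$ up to a constant factor for small $a$. We have also replaced the error bound by an exact description of the possible errors. The exact value of $\Theta(a)$ for $a<4/3$ remains open. For nonconstant relaxation parameters, our results enlarge the known range only when $a>2$.

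## Appendix A: Multipliers and periodic orbits

The multipliers in Definition III.2 originate in the work of O'Shea and Younis [9] and of Zames and Falb [10]. They were brought to the analysis of optimization algorithms in [11]. The continuation argument in Appendix B follows the idea of Megretski and Rantzer [12]. An additional limiting step is needed here because the frequency inequality degenerates at $\omega=0$ and $\mathcal F$ need not be a singleton.

Dual obstructions to the existence of a multiplier are studied in [13]. Their conversion into periodic orbits is due to Seiler and Carrasco [14] for one frequency, and to Kharitenko and Scherer [15] for several. Step 1 of Appendix C adapts this construction. Cycles on roots of unity also appear in the analysis of the heavy-ball method [16]. For Douglas–Rachford splitting, it has already been observed that subdifferentials admit more parameters than general monotone operators [17].

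The ingredients specific to the present work are the logarithmic multiplier (17) and the matching family of orbits in Step 4 of Appendix C.

## Appendix B: Proof of Proposition III.3

*Step 1: a frequency inequality.* Choose $c'\in\,]c,1[$ with $\alpha_{c'}(\pi)=\varphi'$. By (13) and (15), $t(\omega)\geqslant\alpha_{c'}(\omega)$, so $\Gamma_{c'}(\omega,t(\omega))\geqslant0$. By (14),

$$\Gamma_c(\omega,t(\omega))\geqslant2(c'-c)\sin^2(\omega/4)\geqslant(c'-c)|1-z|^2/8.$$

Since $|q|\geqslant h_0/2$, the constant $c_0=h_0(c'-c)/16$ satisfies

$$(\forall v\in\mathbb C^N)\qquad\operatorname{Re}\big[q\,v^*(\mathrm{Id}-\bar zB)v\big]\geqslant c_0|1-z|^2\|v\|^2.\tag{22}$$

By conjugation and continuity, this holds for all $\omega\in[-\pi,\pi]$.

*Step 2: an estimate for square-summable orbits.* For $\tau\in[0,1]$, replace $A$ in (5) by $A_\tau=(1-\tau)\mathrm{Id}+\tau A$. The iteration map becomes

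$$F_\tau x=-\beta x+\theta\operatorname{prox}_G\big(\tau(x-Ax)\big),$$

and (11) holds with $B_\tau=-(1-\tau)\beta\,\mathrm{Id}+\tau B$. By convexity of the squared norm, $A_\tau$ satisfies (4) with $\max\{1,a\}$ in place of $a$.

Suppose that an orbit of $F_\tau$ is square summable. Then so are $p$ and $u$. Extend them by zero to negative indices, so that $u_n\in\partial G(p_n)$ for all $n\in\mathbb Z$. Since $0\leqslant G(p_n)\leqslant\langle u_n\mid p_n\rangle$, the sequence $(G(p_n))_n$ is summable. For each $k\in\mathbb Z$, convexity gives

$$\sum_n\langle u_n\mid p_n-p_{n-k}\rangle\geqslant\sum_n\big(G(p_n)-G(p_{n-k})\big)=0.$$

Let $\widehat p=\sum_np_nz^{-n}$ and $\widehat u=\sum_nu_nz^{-n}$. By Parseval's identity,

$$\frac1{2\pi}\int_{-\pi}^{\pi}m\,\widehat p^{\,*}\widehat u\,d\omega=h_0\sum_n\langle u_n\mid p_n\rangle+\sum_{k\neq0}h_k\sum_n\langle u_n\mid p_n-p_{n-k}\rangle\geqslant0.\tag{23}$$

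The recursion gives $(\mathrm{Id}-\bar zB_\tau)\widehat p+(1+\beta\bar z)\widehat u=s_0$, with $\|s_0\|\leqslant(1+a)\|x_0\|$. Moreover,

$$q(\mathrm{Id}-\bar zB_\tau)=(1-\tau)m\,\mathrm{Id}+\tau q(\mathrm{Id}-\bar zB).$$

Multiply the transformed recursion by $q\widehat p^{\,*}$, integrate, and use (22), (23), and $\operatorname{Re}m\geqslant h_0$. Since the Fourier coefficients of $q$ are absolutely summable, we obtain

$$(1-\tau)h_0\|p\|_2^2+\tau c_0\Delta^2\leqslant C\|x_0\|\sup_n\|p_n\|,\tag{24}$$

where $C$ is independent of $\tau$ and $x_0$.

*Step 3: continuation.* Call $\tau$ stable if every orbit of $F_\tau$ is square summable. Since $|\beta|<1$, the value $0$ is stable.

Fix $\tau_1<1$. For stable $\tau\leqslant\tau_1$, (24) and $x_{n+1}=-\beta x_n+\theta p_n$ give $\|x\|_2\leqslant C'\|x_0\|$, with $C'$ independent of $\tau$. Each orbit therefore has an index $1\leqslant n\leqslant n_*=\lceil16C'^2\rceil$ such that $\|x_n\|\leqslant\|x_0\|/4$.

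The maps $F_\tau$ vanish at $0$, are uniformly Lipschitzian, and satisfy $\|F_\tau x-F_{\tau'}x\|\leqslant2(1+a)|\tau-\tau'|\|x\|$. Hence, for some $C''$ independent of $\tau$, $\tau'$, and $x$,

$$(\forall n\leqslant n_*)\qquad\|F_\tau^nx-F_{\tau'}^nx\|\leqslant C''|\tau-\tau'|\|x\|.$$

If $|\tau'-\tau|\leqslant1/(4C'')$, then $F_{\tau'}$ at least halves the norm of any initial point within $n_*$ steps. Its orbits decay geometrically, so $\tau'$ is stable. Finitely many such increments reach $\tau_1$. Thus every $\tau<1$ is stable.

*Step 4: passage to the limit.* For $\tau\in[1/2,1[$, (24) and Proposition III.1(ii) give

$$\Delta^2\leqslant C\|x_0\|(\|x_0\|+\Delta),$$

with a new constant independent of $\tau$. Since $\Delta$ is finite, it is at most a fixed multiple of $\|x_0\|$. Each partial sum in $\Delta^2$ is continuous in $\tau$, so the bound persists at $\tau=1$. □

## Appendix C: Proof of Proposition III.5

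Define

$$\Phi(\omega)=\alpha_c(\omega)-\arctan\big(d\tan(\omega/2)\big).$$

Let $K\geqslant3$ be odd and $\Omega=\{2\pi l/K\mid1\leqslant l\leqslant(K-1)/2\}$. We look for nonnegative numbers $(\delta_k)_{k\in\mathbb Z/K\mathbb Z}$, with $\delta_0=0$, such that for every $\omega\in\Omega$,

$$\xi(\omega):=\sum_k\delta_kz^k=-X+iY,\qquad X\geqslant0,\quad Y>0,\quad\arctan(X/Y)<\Phi(\omega).\tag{25}$$

Steps 1 and 2 show that (25) suffices. Steps 3 and 4 construct such numbers.

*Step 1: from (25) to a periodic orbit.* Fix $\omega\in\Omega$. On $D_c$ we have $\operatorname{Re}(1-\lambda\bar z)>0$, so the function

$$\chi(\lambda)=\arg(1-\lambda\bar z)+\arg(1+\beta z)$$

is continuous there. By (12), $\chi(1)<\pi/2$.

For $t=\alpha_c(\omega)$, the minimum in (14) is zero. At a minimizer, $\omega/2-t+\arg(1-\lambda\bar z)$ lies in $]-\pi/2,\pi[$ and has zero cosine, so it equals $\pi/2$. At that point, $\chi=\pi/2+\Phi(\omega)$.

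By (25), $\arg\xi(\omega)$ lies strictly between these two values of $\chi$. It is therefore attained in the interior of $D_c$. Thus there exist $\lambda_\omega\in\operatorname{int}D_c$ and $\varrho_\omega>0$ such that

$$\xi(\omega)=\varrho_\omega^2\,\frac{z-\lambda_\omega}{z+\beta}.$$

Regard $E=\mathbb C^\Omega$ as a real Euclidean space. Set $B=\operatorname{diag}(\lambda_\omega)$, $A=(\mathrm{Id}-B)/\theta$, and

$$p_n=(\varrho_\omega z^n)_{\omega\in\Omega},\qquad u_n=\Big(-\frac{\xi(\omega)}{\varrho_\omega}z^n\Big)_{\omega\in\Omega},\qquad x_n=\Big(\frac{\theta\varrho_\omega}{z+\beta}z^n\Big)_{\omega\in\Omega}.$$

Substitution gives $x_n-Ax_n=p_n+u_n$ and $x_{n+1}=(1-\theta)x_n+\theta p_n$. By Fourier inversion,

$$\langle u_n\mid p_{n+k}-p_n\rangle=-\operatorname{Re}\sum_{\omega\in\Omega}\xi(\omega)(z^{-k}-1)=-\frac K2\delta_k\leqslant0.$$

Hence $p_n$ is the projection of $x_n-Ax_n$ onto $\mathcal C=\operatorname{conv}\{p_0,\ldots,p_{K-1}\}$. This polytope contains $0$, the mean of the $p_n$. So $(x_n)$ is a nonconstant periodic orbit of (5), with $G$ the indicator function of $\mathcal C$.

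*Step 2: symmetric positive definite matrices.* We have $A=\frac a2(\mathrm{Id}-R)$ with $\|R\|<1$. Choose an integer $n_0\geqslant2$ such that $\frac{n_0}{n_0-1}\|R\|<1$.

On $E^{n_0}$, let $\widetilde R$ be block bidiagonal, with superdiagonal blocks $\frac{n_0}{n_0-1}R$ and diagonal blocks $e_j\mathrm{Id}$. Take the real numbers $e_j$ distinct, with zero sum, and small enough that $\|\widetilde R\|<1$. The isometry $V\colon x\mapsto n_0^{-1/2}(x,\ldots,x)$ satisfies $V^\top\widetilde RV=R$.

The matrix $L=\frac a2(\mathrm{Id}-\widetilde R)$ is $(1/a)$-cocoercive. Since $\prod_j(\widetilde R-e_j\mathrm{Id})=0$, we can write $L=\Xi D\Xi^{-1}$ with $\Xi$ real and $D$ diagonal and positive. Then $L=PM$, where

$$P=\Xi D\Xi^\top,\qquad M=(\Xi\Xi^\top)^{-1}$$

are symmetric positive definite.

Take $Q=W=\mathrm{Id}$, $H=M^{1/2}$, $\kappa=0$, $y=0$, $\gamma=1$, and let $g$ be the indicator function of $V\mathcal C$. Then $0\in\mathcal F$. Since $V^\top LV=A$ and $\operatorname{proj}_{V\mathcal C}=V\operatorname{proj}_{\mathcal C}V^\top$, the sequence $(Vx_n)$ is an orbit of (2).

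*Step 3: Condition (18).* Take $K=3$, $\delta_1=1$, and $\delta_{-1}=0$. Then $\Omega=\{2\pi/3\}$ and $\xi=e^{2\pi i/3}$. Condition (25) reduces to $\Phi(2\pi/3)>\pi/6$, which is (18).

*Step 4: Condition (19).* Let $J\geqslant17$ be the smallest integer such that

$$\Lambda:=\sum_{j=17}^J\frac1j\geqslant\ell+1.$$

Minimality gives $J\leqslant17e^{\ell+1}$ and $\Lambda\leqslant\frac{18}{17}(\ell+1)$. By (19), $d\leqslant1/(32\Lambda J)$.

For $x\geqslant0$, we have $\arctan x\geqslant x/(1+2x/\pi)$: the difference vanishes at $0$ and at infinity, and it first increases and then decreases. Hence $\varphi\geqslant\pi/(2(\ell+1))\geqslant\pi/(2\Lambda)$. By (13),

$$\Phi(\omega)\geqslant\frac{Z}{2\Lambda},\qquad Z=\pi\tan\frac\omega4-\frac1{16J}\tan\frac\omega2.\tag{26}$$

Take $K=4J+1$. Below, sums over $j$ without limits run from $17$ to $J$. Set

$$\mu_j=\frac1{j\Lambda},\qquad w_k=\sum_j\mu_j\max\Big\{1-\frac{k}{2j},0\Big\}\in[0,1].$$

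For $1\leqslant k\leqslant2J$, define

$$(\delta_k,\delta_{-k})=\begin{cases}(1+w_k,\,0)&\text{if $k$ is odd},\\(0,\,1-w_k)&\text{if $k$ is even}.\end{cases}$$

Thus $\delta_k+\delta_{-k}=1-(-1)^kw_k$ and $\delta_k-\delta_{-k}=(-1)^{k+1}+w_k$.

For $\omega\in\Omega$, summing geometric series gives

$$\sum_{k=1}^{2J}\cos k\omega=-\frac12,\qquad\sum_{k=1}^{2J}(-1)^{k+1}\sin k\omega=\frac12\tan\frac\omega2.$$

The formulas for the Fejér kernel and its conjugate give

$$1+2\sum_{k=1}^{2j}\Big(1-\frac k{2j}\Big)(-1)^k\cos k\omega=\frac{\sin^2j\omega}{2j\cos^2(\omega/2)},$$

$$2\sum_{k=1}^{2j}\Big(1-\frac k{2j}\Big)\sin k\omega=\Big(1-\frac{\sin2j\omega}{2j\sin\omega}\Big)\cot\frac\omega2.$$

Consequently,

$$2X=\frac{\Sigma}{2\Lambda\cos^2(\omega/2)},\qquad2Y=\tan\frac\omega2+S\cot\frac\omega2,$$

where

$$\Sigma=\sum_j\frac{\sin^2j\omega}{j^2}\geqslant0,\qquad S=\sum_j\mu_j\Big(1-\frac{\sin2j\omega}{2j\sin\omega}\Big)\geqslant0.$$

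By (26) and $\arctan(X/Y)\leqslant X/Y$, it remains to prove

$$\Sigma<Z\cos^2\frac\omega2\,\Big(\tan\frac\omega2+S\cot\frac\omega2\Big).\tag{27}$$

*a) Case $\omega\leqslant2\pi/3$.* Put $x=j\sin\omega$ and $s=|\sin j\omega|\leqslant\min\{x,1\}$. Then

$$\Big|\frac{\sin2j\omega}{2j\sin\omega}\Big|=\frac{s\sqrt{1-s^2}}{x}.$$

This is at most $\sqrt{1-x^2}$ if $x^2\leqslant1/2$, and at most $1/(2x)<3/4$ otherwise. With $f_j=\min\{1,j^2\sin^2\omega\}$, it follows that $S\geqslant\frac14\sum_j\mu_jf_j$.

The sequence $(f_j)$ is nondecreasing and $(1/j)$ is decreasing. Chebyshev's sum inequality for the probability weights $(\mu_j)$ gives

$$\Sigma\leqslant\Lambda\sum_j\mu_j\frac{f_j}{j}\leqslant\Big(\sum_j\mu_jf_j\Big)\sum_j\frac1{j^2}\leqslant\frac1{16}\sum_j\mu_jf_j\leqslant\frac S4.$$

In this case $\tan(\omega/4)\geqslant\frac13\tan(\omega/2)$, so $Z\geqslant\tan(\omega/2)$ because $J\geqslant17$. Also $\cos^2(\omega/2)\geqslant1/4$. The right-hand side of (27) therefore exceeds $S/4$.

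*b) Case $\zeta=\pi-\omega<\pi/3$.* We use the classical identity

$$\sum_{j=1}^{\infty}\frac{\sin^2j\omega}{j^2}=\frac{\zeta(\pi-\zeta)}2.$$

Its first term is $\sin^2\zeta\geqslant\zeta^2/2$. The numbers $\sin^2j\omega$ sum to $K/2$ over any $K$ consecutive indices, so

$$\sum_{j=J+1}^{J+K}\frac{\sin^2j\omega}{j^2}\geqslant\frac{4J+1}{2(5J+1)^2}\geqslant\frac1{16J}.$$

Removing these terms from the series yields

$$\Sigma\leqslant\frac{\pi\zeta}2-\zeta^2-\frac1{16J}.$$

By convexity, $\tan(\omega/4)\geqslant1-\zeta/2$. Since $\sin\omega\geqslant\zeta-\zeta^3/6$ and $\zeta(1-\zeta/2)\leqslant1/2$,

$$\frac\pi2\tan\frac\omega4\,\sin\omega\geqslant\frac{\pi\zeta}2-\frac{7\pi}{24}\zeta^2>\frac{\pi\zeta}2-\zeta^2.$$

Hence

$$\Sigma<\frac\pi2\tan\frac\omega4\,\sin\omega-\frac{\sin^2(\omega/2)}{16J}=Z\cos^2\frac\omega2\,\tan\frac\omega2.$$

In particular $Z>0$, and (27) follows from $S\geqslant0$. □
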